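\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\mtH}{{\mathcal{H}}}
\newcommand{\mtS}{{\mathcal{S}}}
\newcommand{\rmP}{{\rm{P}}}
\newcommand{\rmE}{{\rm{E}}}
\newcommand{\Pe}{P_{\rm{e}}}

\begin{document}

\title{On Herding and the Speed of Learning in Prospect Theory Based Binary Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this letter, a sequence of behavioral decision-makers is considered, each of whom sees the earlier decisions and applies a prospect theory based optimal test to a private observation. For every pair of mutually absolutely continuous observation distributions, the number of decision-makers needed to reach a given error probability is determined up to constants. The answer is an integral of the receiver operating characteristic (ROC). Behavior enters it only through an exponent for each decision, which equals $0$, $\alpha$, $1$, $1/\alpha$ or $\infty$ depending on which outcomes are perceived as gains, where $\alpha$ is the probability distortion parameter. If $\alpha<1$ and errors are not perceived as losses, then the true hypothesis is always learned, even when Bayesian decision-makers herd on the wrong one. Under a doubling condition on the ROC, the error probability of the $n$th decision-maker has the Bayesian order multiplied by $n^{\alpha-1}$ when errors are neutral, and by $1/n$ when all outcomes are gains. No protocol improves on the latter order if the two ends of the ROC are comparable. On the other hand, if no outcome is a gain, then learning fails even for Gaussian observations. Perceived costs of equal sign under the same hypothesis are assumed to differ by an explicit factor.
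\end{abstract}

\section{Introduction}

A human who tests one hypothesis against another does not, in general, minimize the Bayes risk. According to prospect theory \cite{KT79,TK92}, probabilities are distorted by a weight function, and outcomes are perceived as gains or losses relative to a reference point. The corresponding \emph{behavioral risk} was introduced in \cite{Nadendla}, motivated by crowd-sensing systems. Gezici and Varshney \cite{GV} showed that its minimizer need not be a likelihood ratio test (LRT), and that an optimal LRT may have to be randomized. They asked when randomization is necessary. The form of the optimal rules has since been studied for $M$-ary hypotheses \cite{DOG}, composite hypotheses \cite{SDG}, and systems with a fusion center \cite{DEV}; see also \cite{Geng}. The motivating application raises a further question: can a large crowd of such decision-makers find the true hypothesis, and how fast?

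For Bayesian decision-makers who act one after another, this is the subject of the herding literature \cite{Banerjee,BHW}. The truth is learned if and only if the likelihood ratio is unbounded in both directions \cite{SS}, and an integral test determines whether the expected number of errors is finite \cite{RV}. The typical growth of the public log-likelihood ratio is obtained in \cite{HMT}, where the order of the error probability is left open, even for Gaussian observations. Certain departures from the Bayesian model are known to help. They include noisy best responses \cite{Goeree}, agents who reveal their observations with prescribed probabilities \cite{PRSS}, underestimation of the information of others \cite{Arieli}, and transfers offered by a planner \cite{BHJ}. Prospect theory is related to herding by traders in a market model in \cite{Kendall}.

The purpose of this letter is to answer the question for the decision-makers of \cite{GV}. No noise, planner or incorrect model is added; each decision-maker simply minimizes its own behavioral risk. Matching upper and lower bounds are derived on the number of decision-makers required for a given error probability (Theorem~1). They need no regularity of the observation distributions, and they allow mixed crowds in which the types of individuals are hidden. The bounds show that the reference point, which is irrelevant to a Bayesian, governs the outcome. Adding a constant to all perceived costs can take a crowd from the best order of error that any protocol can attain (Proposition~3) to permanent herding. For finite observation spaces, learning is due entirely to the randomization observed in \cite{GV}. As a special case, the order of the Bayesian error probability sought in \cite{HMT} is also obtained.

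\section{Problem Formulation and Theoretical Results}

Consider hypotheses $\mtH_0$ and $\mtH_1$ with positive prior probabilities. Under $\mtH_j$, the observations $r_1,r_2,\ldots\in\Gamma$ are independent with density $p_j$. The two distributions are distinct and mutually absolutely continuous. A decision rule $\phi:\Gamma\to[0,1]$ gives the probability of selecting $\mtH_1$, and has false alarm probability $x=\int\phi\,p_0$ and detection probability $y=\int\phi\,p_1$. The set $\mtS$ of all pairs $(x,y)$ is compact, convex, and invariant under $(x,y)\mapsto(1-x,1-y)$, and its upper boundary is attained by the LRTs \cite[Ch.~3]{LR}. Define
\begin{gather}
X_1(t)=\min\{x:(x,t)\in\mtS\},\qquad X_0(t)=\min\{y:(t,y)\in\mtS\}.
\end{gather}
Thus, $X_i(t)$ is the least probability of selecting $\mtH_i$ wrongly among the rules that select it rightly with probability $t$. Each $X_i$ is a convex increasing bijection of $[0,1]$, with $X_i(t)<t$ on $(0,1)$. The ROC is the concave function $R=X_1^{-1}$. Interchanging the hypotheses replaces $(x,y)$ by $(1-y,1-x)$ and $X_1$ by $X_0$; the statement obtained in this way is called the \emph{mirror image} of the original one.

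Let $v_{ij}$ denote the perceived cost of selecting $\mtH_i$ when $\mtH_j$ is true. Negative values are gains and positive values are losses. When $\mtH_1$ has probability $q$, a behavioral decision-maker with weight function $w$ solves \cite{Nadendla,GV}
\begin{gather}\label{eq:opt}
\min_{(x,y)\in\mtS}~g(x)+h(y),\\
g(x)=v_{00}\,w\big((1-q)(1-x)\big)+v_{10}\,w\big((1-q)x\big),\qquad
h(y)=v_{01}\,w\big(q(1-y)\big)+v_{11}\,w(qy).\nonumber
\end{gather}
A \emph{type} consists of a weight function and four perceived costs with the following properties.

\textbf{(A1)} The function $w$ is continuous on $[0,1]$ and continuously differentiable on $(0,1)$, with $w(0)=0$ and $w(1)=1$. For some $\alpha\in(0,1]$, $k>0$ and $K\geq1$,
\begin{gather*}
k\,[p(1-p)]^{\alpha-1}\leq w'(p)\leq Kk\,[p(1-p)]^{\alpha-1},\qquad 0<p<1.
\end{gather*}

\textbf{(A2)} Correct decisions are preferred to errors: $\max\{v_{00},v_{11}\}<\min\{v_{10},v_{01}\}$.

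\textbf{(A3)} For each $j$ with $v_{0j}v_{1j}>0$, the larger of $|v_{0j}|$ and $|v_{1j}|$ exceeds $K$ times the smaller, and $\alpha<1$.

It is verified in Section~\ref{sec:Ex} that the standard weight function of \cite{TK92} satisfies (A1) for $0.4\leq\alpha\leq1$. Each type is assigned exponents $\theta_0$ and $\theta_1$. The exponent $\theta_i$ depends on how the two possible outcomes of selecting $\mtH_i$ are perceived:
\begin{gather}\label{eq:theta}
\begin{array}{l|ccccc}
\text{right, } v_{ii}&\text{gain}&\text{gain}&\text{gain}&\text{zero}&\text{loss}\\
\text{wrong, } v_{i,1-i}&\text{gain}&\text{zero}&\text{loss}&\text{loss}&\text{loss}\\\hline
\theta_i&0&\alpha&1&1/\alpha&\infty
\end{array}
\end{gather}
By (A2), there are no other cases. A Bayesian decision-maker has $w(p)=p$ and can be assigned $v_{00}=v_{11}=0$ without changing its decisions; hence, it is a type with $\theta_0=\theta_1=1$. For $a>0$, define the nondecreasing functions
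\begin{gather}\label{eq:Y}
Y_i(a)=\max\big\{t\in[0,1]:X_i(t)\leq a\,t^{\theta_i}\big\},
\end{gather}
with $Y_i\equiv0$ if $\theta_i=\infty$.

Below, $c$ and $C$ are positive constants that depend only on the model and may change from line to line. The notation $f_1\asymp f_2$ means $cf_2\leq f_1\leq Cf_2$. The first proposition specifies how often a decision-maker selects a hypothesis that is believed to be unlikely.

\medskip
\textit{\textbf{Proposition 1:} For each type, there is $\delta>0$ such that, for $0<q\leq\delta$, every solution of \eqref{eq:opt} satisfies}
\begin{gather}\label{eq:P1}
x\leq Cq,\qquad y=R(x)\leq1/2,\qquad c\,Y_1(cq)\leq y\leq Y_1(Cq).
\end{gather}

\textit{Proof:} If $0<s\leq t$ and $s+t\leq1$, then $s(1-s)\leq t(1-t)$, and (A1) gives $w'(t)\leq Kw'(s)$. Together with (A2) and (A3), this yields the following implications for every $q\in(0,1)$:
\begin{gather}\label{eq:mono}
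\begin{aligned}
v_{00}\leq0&~\Rightarrow~g'>0\text{ on }[\tfrac12,1),&\qquad v_{11}\leq0&~\Rightarrow~h'<0\text{ on }(0,\tfrac12],\\
v_{10}\geq0&~\Rightarrow~g'>0\text{ on }(0,\tfrac12],&\qquad v_{01}\geq0&~\Rightarrow~h'<0\text{ on }[\tfrac12,1).
\end{aligned}
\end{gather}
Put $s=(1-q)x$ and $A(x)=w(1-q)-w(1-q-s)$, and define
\begin{align*}
G(x)&=g(x)-g(0)=v_{10}\,w(s)-v_{00}\,A(x),\\
B(y)&=h(0)-h(y)=v_{01}\,[w(q)-w(q-qy)]-v_{11}\,w(qy).
\end{align*}
A solution maximizes $B(y)-G(x)$. Comparison with $(0,0)$ shows that it satisfies $G(x)\leq B(y)$. Integration of (A1) gives, uniformly in $q\leq1/2$ and $x,y\in[0,1]$,
\begin{gather}\label{eq:est}
w(s)\asymp x^\alpha,\qquad A(x)\asymp x(q+x)^{\alpha-1},\qquad w(qy)\asymp q^\alpha y^\alpha,\qquad w(q)-w(q-qy)\asymp q^\alpha y.
\end{gather}
In addition,
\begin{gather}\label{eq:A}
w(s)/K-Kw(q)\leq A(x)\leq Kw(s).
\end{gather}
The left inequality follows from $A(x)\geq[1-w(1-s)]-[1-w(1-q)]$ and $1/K\leq w'(1-p)/w'(p)\leq K$. The right one holds because $[p(1-p)]^{\alpha-1}$ is convex and symmetric, so its integral over an interval of length $s$ is largest for $[0,s]$.

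By \eqref{eq:A} and (A3), $G(x)\asymp x^\alpha$ if $v_{10}>0$, and $G(x)\geq cx^\alpha-Cq^\alpha$ if $v_{10}\leq0$. Since $B(y)\leq Cq^\alpha$, every solution has $x\leq C_0q$ for a constant $C_0\geq1$.

By \eqref{eq:est}, there is a constant $y_0\in(0,1/2]$ such that, for $y\leq y_0$,
\begin{gather}\label{eq:B}
B(y)\asymp q^\alpha y^\alpha~\text{ if }v_{11}<0,\qquad B(y)\asymp q^\alpha y~\text{ if }v_{11}=0,\qquad B(y)\leq0~\text{ if }v_{11}>0.
\end{gather}
Indeed, when the two terms of $B$ have opposite signs, (A3) gives $\alpha<1$, and the second term dominates. Choose $\delta$ so small that $R(C_0\delta)\leq y_0$. Then, $y\leq R(x)\leq y_0$ for every solution. If $v_{11}\leq0$, then \eqref{eq:mono} forces $y=R(x)$. Three cases remain to be examined.

\underline{Case (a): $v_{11}>0$.} Here, $\theta_1=\infty$ and $v_{10}>0$. Since $cx^\alpha\leq G(x)\leq B(y)\leq0$, the only solution is $(0,0)$, which satisfies \eqref{eq:P1}.

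\underline{Case (b): $v_{11}\leq0\leq v_{10}$.} Let $\beta=1$ if $v_{10}=0$, and $\beta=\alpha$ if $v_{10}>0$. For $x\leq C_0q$ and $y\leq y_0$, the preceding estimates and \eqref{eq:theta} give
\begin{gather}\label{eq:GB}
G(x)\asymp q^\alpha(x/q)^\beta,\qquad B(y)\asymp q^\alpha y^{\beta\theta_1}.
\end{gather}
Hence, $G(x)\leq B(y)$ implies $X_1(y)=x\leq Cqy^{\theta_1}$, so $y\leq Y_1(Cq)$. Next, let $t=Y_1(\eta q)$ for a constant $\eta\in(0,1)$. Then, $X_1(t)\leq\eta qt^{\theta_1}$ and $t\leq y_0$. If $\eta$ is small, \eqref{eq:GB} gives $G(X_1(t))\leq B(t)/2$. Comparison with $(X_1(t),t)$ shows that $B(y)\geq B(t)/2$, and therefore $y\geq ct$.

\underline{Case (c): $v_{10}<0$.} Here, $\theta_1=0$, $\alpha<1$, and $Y_1=R$ on $(0,1]$. It suffices to prove that $x\geq cq$. For a small constant $\eta$, the point $(\eta q,\eta q)\in\mtS$ achieves
\begin{gather*}
B(\eta q)-G(\eta q)\geq(c\eta^\alpha-C\eta)q^\alpha=c_1q^\alpha
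\end{gather*}
with $c_1>0$. A solution therefore satisfies $c_1q^\alpha\leq B(y)-G(x)\leq Cq^\alpha y^\alpha+Cx^\alpha$. Since $y\leq R(C_0\delta)$, reducing $\delta$ makes $Cy^\alpha\leq c_1/2$, and $x\geq cq$ follows.\hfill$\blacksquare$

\medskip
At moderate values of $q$, the optimal rule need not be an LRT. The next proposition shows that it is nevertheless informative.

\medskip
\textit{\textbf{Proposition 2:} For each type and each $q\in(0,1)$, every solution of \eqref{eq:opt} has $y\geq x$. If $Y_0$ and $Y_1$ are everywhere positive, then $y-x$ is bounded away from zero as $q$ ranges over a compact subset of $(0,1)$.}

\textit{Proof:} Let $(x,y)\in\mtS$ satisfy $y\leq x$ and differ from $(0,0)$ and $(1,1)$. Then, $x,y\in(0,1)$. Since $X_1(y)<x$ and $R(x)>y$, it is possible to decrease $x$ slightly, or to increase $y$ slightly, without leaving $\mtS$.

If $v_{00},v_{11}\leq0$, one of these moves lowers the risk by the first line of \eqref{eq:mono}, as $x\geq1/2$ or $y\leq1/2$. Otherwise, $v_{10},v_{01}>0$ by (A2), and the second line of \eqref{eq:mono} applies unless $y<1/2<x$. In that event, $(1-x,1-y)$ has a lower risk, because
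\begin{gather*}
g(x)-g(1-x)=(v_{10}-v_{00})\big[w((1-q)x)-w((1-q)(1-x))\big]>0
\end{gather*}
and, likewise, $h(y)>h(1-y)$. Hence, every solution other than $(0,0)$ and $(1,1)$ has $y>x$.

Now suppose that $Y_1>0$, so that $v_{11}\leq0$, and fix any $q\in(0,1)$. If $v_{10}<0$, then $G(t)<0\leq B(t)$ for small $t>0$, so $(t,t)$ is better than $(0,0)$. If $v_{10}\geq0$, then $G(x)\leq Cx^\beta$ and $B(y)\geq cy^{\beta\theta_1}$ near zero, with constants that depend on $q$. Take $t=Y_1(a)>0$, which satisfies $X_1(t)\leq at^{\theta_1}$ and tends to zero with $a$. For small $a$, the point $(X_1(t),t)$ is better than $(0,0)$. The mirror image excludes $(1,1)$.

Finally, for $q$ in a compact set, the triples $(q,x,y)$ that solve \eqref{eq:opt} form a compact set, because the risk is continuous. The positive function $y-x$ has a positive minimum on this set.\hfill$\blacksquare$

\medskip
The crowd can now be described. Decision-makers $n=1,2,\ldots$ act in order. Their types are drawn from a fixed distribution with finite support, independently of each other, the hypothesis and the observations. The distribution is known, but the individual types are private. Decision-maker $n$ sees the earlier decisions $u_1,\ldots,u_{n-1}\in\{0,1\}$ and solves \eqref{eq:opt} with $q$ equal to the \emph{public belief}
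\begin{gather*}
q_n=\rmP(\mtH_1\,|\,u_1,\ldots,u_{n-1}).
\end{gather*}
It then applies the resulting rule to $r_n$, with private randomization, and announces the decision $u_n$. If there are several solutions, any known selection based on the type and the earlier decisions is allowed.

The exponent $\theta_i$ \emph{of the crowd} is the smallest value of $\theta_i$ among its types. It is assumed that one type attains both minima. This is automatic if there is a single type, or if $\theta_0=\theta_1$ for each type. From now on, $Y_i$ is defined by \eqref{eq:Y} with the exponents of the crowd. Let $\Pe(n)$ be the probability that $u_n$ is wrong, and define
\begin{gather}
N(\epsilon)=\inf\{N\geq1:\Pe(n)\leq\epsilon\text{ for all }n\geq N\},\qquad
T(\epsilon)=\int_\epsilon^1\Big(\frac1{Y_0(a)}+\frac1{Y_1(a)}\Big)\frac{da}{a}\,.
\end{gather}
Both quantities may be infinite. The main result is as follows.

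\medskip
\textit{\textbf{Theorem 1:} For every observation model and every crowd as above, there are $c,C>0$ such that, for all sufficiently small $\epsilon>0$,}
\begin{gather}\label{eq:main}
c\,T(C\epsilon)\leq N(\epsilon)\leq C\,T(c\epsilon).
\end{gather}

\textit{Proof:} Let $(x_n,y_n)\in\mtS$ be the average over the types of the solutions used by decision-maker $n$. These are the probabilities of $u_n=1$ under the two hypotheses, given the earlier decisions. The odds $\ell_n=q_n/(1-q_n)$ are multiplied by $y_n/x_n$ if $u_n=1$, and by $(1-y_n)/(1-x_n)$ if $u_n=0$. By mutual absolute continuity, $0<q_n<1$.

Proposition~2 gives $y_n\geq x_n$. The right side of \eqref{eq:Y} is nonincreasing in the exponent, and $X_1(t)\leq2X_1(1/2)\,t$ for $t\leq1/2$, where $2X_1(1/2)<1$. Therefore, averaging \eqref{eq:P1} over the types gives, for some $\delta\in(0,1/2)$,
\begin{gather}\label{eq:avg}
q_n\leq\delta~~\Rightarrow~~x_n\leq Cq_n,\quad x_n\leq(1-c)y_n,\quad c\,Y_1(cq_n)\leq y_n\leq\min\{\tfrac12,Y_1(Cq_n)\}.
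\end{gather}
The mirror image holds for $q_n\geq1-\delta$.

In what follows, the information at time $n$ consists of $u_1,\ldots,u_{n-1}$. The belief $q_n$ is a martingale. Hence, $m_n=\min\{q_n,1-q_n\}$ is a supermartingale, and $\bar m_n=\rmE[m_n]$ is nonincreasing. Moreover,
\begin{gather}\label{eq:sand}
\bar m_{n+1}\leq\Pe(n)\leq C\bar m_n.
\end{gather}
The left side is the least error probability of any decision based on $u_1,\ldots,u_n$. For the right side, the conditional error probability $(1-q_n)x_n+q_n(1-y_n)$ is at most $Cm_n$ when $m_n\leq\delta$, by \eqref{eq:avg} and its mirror image, and at most $m_n/\delta$ otherwise.

\underline{Upper bound:} It can be assumed that $Y_0,Y_1>0$, since otherwise $T(\epsilon)=\infty$ for small $\epsilon$. Measure the information in $u_n$ by
\begin{gather*}
d_n=1-\sqrt{x_ny_n}-\sqrt{(1-x_n)(1-y_n)}\,,\qquad \tfrac12\big(\sqrt{y_n}-\sqrt{x_n}\big)^2\leq d_n\leq1.
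\end{gather*}
If $q_n\leq\delta$, then $d_n\geq cy_n\geq cY_1(cq_n)$ by \eqref{eq:avg}, and the mirror image also holds. If $m_n\geq\delta$, then $d_n\geq c$ by Proposition~2, whose second part is applied to a type that attains both minima. Thus,
\begin{gather}\label{eq:d}
d_n\geq b(m_n),\qquad b(a)=c\min\{Y_0(ca),Y_1(ca)\},
\end{gather}
where $b$ is positive and nondecreasing.

Fix $a\in(0,1]$ and $s>0$, and let $L_n(a)=\sum_{l\leq n}d_l\,\mathbf{1}\{m_l\leq a\}$. Let $\sigma$ be the first $n$ with $m_n\leq a$, and let $\zeta=\zeta(a,s)$ be the first $n$ with $L_n(a)\geq s$. These are stopping times with $\sigma\leq\zeta$, and $m_\zeta\leq a$ when $\zeta$ is finite. By Bayes' rule, $Z_n=\sqrt{q_n(1-q_n)}$ satisfies $\rmE[Z_{n+1}\,|\,u_1,\ldots,u_{n-1}]=(1-d_n)Z_n$. Hence,
\begin{gather*}
M_n=Z_n\exp\big(L_{n-1}(a)\big)
\end{gather*}
is a nonnegative supermartingale. It satisfies $M_\sigma=Z_\sigma\leq\sqrt a$ and $M_\zeta\geq e^{s-1}Z_\zeta$. Also, $m_\zeta\leq\sqrt{2a}\,Z_\zeta$ because $Z_n^2\geq m_n/2$. Optional stopping now gives
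\begin{gather}\label{eq:stop}
\rmE[m_\zeta;\,\zeta<\infty]\leq\sqrt2\,a\,e^{1-s}.
\end{gather}

Let $J\geq1$ be an integer. Put $\tau_{-1}=0$ and $\tau_j=1/b(e^{-j-1})$ for $0\leq j<J$, so that $\tau_j$ is nondecreasing. Take $n>2\sum_{j=0}^{J-1}\tau_j$, and suppose that $m_l>e^{-J}$ for all $l\leq n$. Whenever $e^{-j-1}<m_l\leq e^{-j}$, \eqref{eq:d} gives $1\leq\tau_jd_l=\sum_{i=0}^{j}(\tau_i-\tau_{i-1})d_l$. Summing over $l\leq n$,
\begin{gather*}
\sum_{i=0}^{J-1}(\tau_i-\tau_{i-1})L_n(e^{-i})\geq n>2\sum_{j=0}^{J-1}\tau_j=\sum_{i=0}^{J-1}(\tau_i-\tau_{i-1})\,2(J-i).
\end{gather*}
Therefore, $\zeta(e^{-i},2(J-i))\leq n$ for some $i<J$.

It follows that, by time $n$, either $m_l$ has reached $(0,e^{-J}]$ or one of these $J$ stopping times has occurred. For any stopping time $\nu$, $\rmE[m_n;\,\nu\leq n]\leq\rmE[m_\nu;\,\nu\leq n]$. Hence, \eqref{eq:stop} yields
\begin{gather*}
\bar m_n\leq e^{-J}+\sqrt2\sum_{i=0}^{J-1}e^{-i}\,e^{1-2(J-i)}\leq4e^{-J}.
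\end{gather*}
Choose the least $J$ for which $4Ce^{-J}\leq\epsilon$, with $C$ from \eqref{eq:sand}. Then,
\begin{gather*}
N(\epsilon)\leq1+2\sum_{j=1}^{J}\frac1{b(e^{-j})}\leq1+2\int_{e^{-J-1}}^{1}\frac{da}{a\,b(a)}\leq C\,T(c\epsilon).
\end{gather*}

\underline{Lower bound:} If $\bar m_n$ does not tend to zero, then $N(\epsilon)=\infty$ for small $\epsilon$ by \eqref{eq:sand}. Suppose that $\bar m_n\to0$. The limit of the martingale $q_n$ then lies in $\{0,1\}$, and equals $0$ with probability $\rmP(\mtH_0)>0$. Let $C_1$ be the constant $C$ in \eqref{eq:avg}. There are an integer $n_0$ and an event $F$ of positive probability on which $q_n\to0$, and on which $q_n\leq\delta$ and $2C_1\ell_n\leq1$ for all $n\geq n_0$. On $F$, for either value of $u_n$,
\begin{gather}\label{eq:slow}
\ell_{n+1}\geq(1-y_n)\ell_n\geq\ell_n/2,\qquad y_n\leq Y_1(C_1\ell_n),\qquad n\geq n_0.
\end{gather}
If $Y_1$ vanished near zero, the positive sequence $\ell_n$ would eventually be nondecreasing on $F$, which contradicts $q_n\to0$. Thus, $T_1(\epsilon)=\int_\epsilon^1da/(aY_1(a))$ is finite for all $\epsilon\in(0,1]$.

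If $\ell_{n+1}<\ell_n$, then \eqref{eq:slow} gives
\begin{gather*}
T_1(2C_1\ell_{n+1})-T_1(2C_1\ell_n)\leq\frac{\ln(\ell_n/\ell_{n+1})}{Y_1(C_1\ell_n)}\leq\frac{2y_n}{Y_1(C_1\ell_n)}\leq2.
\end{gather*}
Otherwise, this difference is not positive. Since $\ell_{n_0}$ takes finitely many values, $T_1(2C_1\ell_{n+1})\leq Cn$ on $F$ for all $n\geq n_0$.

Now take $n=N(\epsilon)$, which is at least $n_0$ when $\epsilon<\bar m_{n_0}$. By \eqref{eq:sand}, $\rmE[q_{n+1};F]\leq\epsilon$, so $\ell_{n+1}\leq2\epsilon/\rmP(F)$ on a part of $F$ with positive probability. Hence, $T_1(4C_1\epsilon/\rmP(F))\leq CN(\epsilon)$. Adding the mirror image completes the proof.\hfill$\blacksquare$

\medskip
Supermartingales formed from fractional powers of the likelihood ratio are standard, and are applied to cascades in \cite{PRSS}. In the Bayesian case, $T_1$ is closely related to the travel time of the differential equation used for the public belief in \cite{HMT}. The decomposition over the levels $e^{-i}$ is what controls the atypical histories without any assumption on the tails. Theorem~1 has the following consequences.

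\medskip
\textit{\textbf{Corollary 1:}}

\textit{(a) $\Pe(n)\to0$ if and only if $\theta_i<\infty$ and $\inf_{0<t\leq1}X_i(t)/t^{\theta_i}=0$ for $i=0,1$. Otherwise, $\Pe(n)$ is bounded away from zero. In particular, $\Pe(n)\to0$ for every observation model if $\theta_0,\theta_1<1$.}

\textit{(b) The expected total number of errors is finite if and only if $\int_0^1da/Y_i(a)<\infty$ for $i=0,1$.}

\textit{(c) Suppose that $\theta_0,\theta_1\leq1$ and that, for some constant $D$,}
\begin{gather}\label{eq:doubling}
X_i(2t)\leq DX_i(t),\qquad 0<t\leq1/2,\quad i=0,1.
\end{gather}
\textit{Then,}
\begin{gather}\label{eq:rate}
\Pe(n)\asymp n^{\theta_0}X_0(1/n)+n^{\theta_1}X_1(1/n).
\end{gather}

\textit{Proof:} By \eqref{eq:sand}, there is a constant $C_2$ such that
\begin{gather}\label{eq:quasi}
\Pe(l)\leq C_2\Pe(n)\quad\text{for all }l>n.
\end{gather}
The condition in (a) states that $Y_0,Y_1>0$, that is, that $T$ is finite. So (a) follows from \eqref{eq:main} and \eqref{eq:quasi}, and its last assertion follows from $X_i(t)\leq t$. Part (b) follows from the same two relations, together with
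\begin{gather*}
\sum_{n\geq1}\sup_{l\geq n}\Pe(l)=\int_0^1(N(\epsilon)-1)\,d\epsilon,\qquad
\int_0^1T(\epsilon)\,d\epsilon=\int_0^1\Big(\frac1{Y_0(a)}+\frac1{Y_1(a)}\Big)da.
\end{gather*}

For (c), let $\psi(t)=\max_iX_i(t)/t^{\theta_i}$. This function is continuous and nondecreasing, with $\psi(1)=1$ and $\psi(2t)\leq D\psi(t)$. The claim is that $\Pe(n)\asymp\psi(1/n)$. If $\psi(0+)>0$, it follows from (a).

Otherwise, $Y=\min\{Y_0,Y_1\}$ is given by $Y(a)=\max\{t:\psi(t)\leq a\}$, and $Y(Da)\geq2Y(a)$ whenever $Da<1$. Summing a geometric series gives $T(\epsilon)\leq C/Y(\epsilon)$, while $T(\epsilon)\geq(\ln2)/Y(2\epsilon)$ by monotonicity. Thus,
\begin{gather*}
c/Y(C\epsilon)\leq N(\epsilon)\leq C/Y(c\epsilon).
\end{gather*}
For large $n$, the right inequality with $\epsilon=\psi(C/n)/c$ shows that $\Pe(n)\leq\psi(C/n)/c$. For $\epsilon=C_2\Pe(n)$, \eqref{eq:quasi} gives $N(\epsilon)\leq n+1$, and the left inequality shows that $CC_2\Pe(n)\geq\psi(c/(n+1))$. The doubling property of $\psi$ removes the constants from its arguments.\hfill$\blacksquare$

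\medskip
For a Bayesian crowd, (a) is the criterion of \cite{SS}, and (b) is the counterpart of the integral test of \cite{RV}. For $\theta_0=\theta_1=\theta\leq1$, \eqref{eq:rate} gives a comparison that is the same for all observation models satisfying \eqref{eq:doubling}:
\begin{gather}\label{eq:ratio}
\Pe(n)\asymp n^{\theta-1}\,\Pe^{\rm{Bayes}}(n).
\end{gather}
Since the exponent of a crowd is a minimum over its types, any fixed positive fraction of decision-makers with exponent $\theta<1$, hidden among Bayesians, achieves this improvement.

The largest improvement occurs for $\theta=0$, that is, when all outcomes are gains. The next proposition shows that even a designer who dictates every rule cannot improve on this order. For binary observations and agents who reveal them with prescribed probabilities, the optimality of the order $1/n$ is due to \cite{PRSS}.

\medskip
\textit{\textbf{Proposition 3:} Suppose that \eqref{eq:doubling} holds and $X_0\asymp X_1$. Let each $u_n$ be produced from $r_n$ by an arbitrary randomized rule that may depend on $n$ and $u_1,\ldots,u_{n-1}$. Then, $\limsup_{n\to\infty}\Pe(n)/X_1(1/n)>0$.}

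\textit{Proof:} With $\kappa=\log_2D$, \eqref{eq:doubling} gives
\begin{gather}\label{eq:poly}
X_1(s)\geq D^{-1}(s/t)^\kappa X_1(t),\qquad0<s\leq t\leq1.
\end{gather}
Let $(x,y)\in\mtS$ with $x>0$. Taking $s=x$ and $t=R(x)$ shows that $y\geq X_0(x)\geq cX_1(x)\geq cx(x/R(x))^\kappa$. Hence,
\begin{gather*}
x\ln(x/y)\leq Cx+\kappa x\ln(R(x)/x)\leq CR(x).
\end{gather*}
The term $(1-x)\ln\frac{1-x}{1-y}$ is at most $2y\leq2R(x)$ if $R(x)\leq1/2$. It is at most $C$ in any case, by the preceding bound applied to $(1-x,1-y)$. Thus, the Kullback--Leibler divergence of Bernoulli$(x)$ relative to Bernoulli$(y)$ is at most $CR(x)$ throughout $\mtS$.

Let $\Delta_n$ be the divergence of the law of $(u_1,\ldots,u_n)$ under $\mtH_0$ relative to its law under $\mtH_1$. The chain rule and the concavity of $R$ give
\begin{gather*}
\Delta_n\leq C\sum_{l=1}^nR\big(\rmP(u_l=1\,|\,\mtH_0)\big).
\end{gather*}
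Suppose that $\Pe(l)=o(X_1(1/l))$. By \eqref{eq:poly}, $R(\eta X_1(t))\leq(D\eta)^{1/\kappa}t$ for $\eta\leq1$. So the $l$th term is $o(1/l)$, and $\Delta_n=o(\ln n)$. By the Bretagnolle--Huber inequality \cite[Lemma~2.6]{Tsybakov}, the two conditional error probabilities of $u_n$ sum to at least $e^{-\Delta_n}/2=n^{-o(1)}$. This contradicts $\Pe(n)=o(1/n)$.\hfill$\blacksquare$

\medskip
The results also answer the question on randomization in \cite{GV} for skewed priors, and explain its role in a crowd.

\medskip
\textit{\textbf{Remark 1:} Let $\Gamma$ be finite. For each type and all sufficiently small $q$, randomization is necessary in \eqref{eq:opt} if and only if $\alpha<1$ and $v_{10}\leq0$. If all decision-makers minimize over nonrandomized rules only, then $\Pe(n)$ is bounded away from zero for every crowd.}

To see this, note that the stated condition is equivalent to $\theta_1<1$, and that $X_1$ is linear near the origin. If $\theta_1\geq1$, Proposition~1 gives $(x,y)=(0,0)$ for small $q$. If $\theta_1<1$, it gives $x\asymp y\asymp q^{1/(1-\theta_1)}$. For small $q$, this is positive but smaller than any positive false alarm probability of a nonrandomized rule. For the second claim, the bound $x\leq C_0q$ used only a comparison with $(0,0)$, so it remains valid for the best nonrandomized rule and forces $x=y=0$ for small $q$. The public belief then stops moving whenever it is small. It cannot tend to zero, and so $\Pe(n)\geq\bar m_{n+1}\geq c$.

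\medskip
\textit{\textbf{Remark 2:} Assumption (A3) cannot simply be omitted. If $w(1/2)>1/2$ and the four outcomes are nearly equal gains, then even a decision-maker who knows the truth prefers a coin toss to the correct decision. It is not claimed that the factor $K$ is the smallest possible.}

\section{Examples and Conclusions}\label{sec:Ex}

The two observation models studied in \cite{GV} are now revisited for a crowd. The weight function is that of \cite{TK92}. With $\bar p=1-p$,
\begin{gather*}
w(p)=\frac{p^\alpha}{(p^\alpha+\bar p^{\,\alpha})^{1/\alpha}}\,,\qquad
w'(p)=(p\bar p)^{\alpha-1}\,\frac{p+\alpha\bar p-(1-\alpha)p^\alpha\bar p^{\,1-\alpha}}{(p^\alpha+\bar p^{\,\alpha})^{1+1/\alpha}}\,.
\end{gather*}
Since $p^\alpha\bar p^{\,1-\alpha}\leq\alpha p+(1-\alpha)\bar p$, the last numerator lies between $\alpha-(1-\alpha)^2$ and $1$. Also, $1\leq p^\alpha+\bar p^{\,\alpha}\leq2^{1-\alpha}$. Hence, (A1) holds for $0.4\leq\alpha\leq1$, and $K=3$ can be taken for $\alpha=0.7$.

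\subsection{Example 1: Gaussian Observations}

Let the observations be Gaussian with a common variance and with means that are $\mu>0$ standard deviations apart. With $Q$ denoting the standard Gaussian tail function,
\begin{gather*}
X_0(t)=X_1(t)=Q\big(Q^{-1}(t)+\mu\big)\asymp t\,e^{-\mu\sqrt{2\ln(1/t)}},
\end{gather*}
because $Q(z+\mu)/Q(z)\sim e^{-\mu z-\mu^2/2}$ as $z\to\infty$, and $Q^{-1}(t)=\sqrt{2\ln(1/t)}+o(1)$ as $t\to0$. Condition \eqref{eq:doubling} holds. For $\theta_0=\theta_1=\theta\leq1$, Corollary~1 gives
\begin{gather}
\Pe(n)\asymp n^{\theta-1}e^{-\mu\sqrt{2\ln n}}.
\end{gather}
The case $\theta=1$ gives the order of the Bayesian error probability, which was left open in \cite{HMT}. For $\theta=0$, the expected total number of errors is finite, whereas it is infinite for Bayesians. For $\theta>1$, the error probability does not vanish, although the likelihood ratio is unbounded.

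\subsection{Example 2: Binary Observations}

Under $\mtH_i$, let each observation equal $1-i$ with probability $\lambda_i>0$ and $i$ otherwise, where $\lambda_0+\lambda_1<1$. Then, $X_i(t)\asymp t$. For $\theta_0=\theta_1=\theta$, it follows that $\Pe(n)\asymp n^{\theta-1}$ if $\theta<1$, and that learning fails otherwise. When $\theta<1$ and $q_n$ is small, a decision-maker who observes $1$ announces it with probability of order $q_n^{1/(1-\theta)}$. These rare dissents eventually overturn a wrong consensus.

Table~\ref{tab} summarizes both examples for five crowds, each of a single type. The perceived costs in the five rows differ only by an additive constant, so a Bayesian crowd would behave identically in all of them.

\begin{table}[h]
\centering
\caption{Order of $\Pe(n)$ for $\alpha=0.7$}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ccc|cc}
$v_{00}=v_{11}$&$v_{10}=v_{01}$&$\theta$&Gaussian&Binary\\\hline
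$-4$&$-1$&$0$&$n^{-1}e^{-\mu\sqrt{2\ln n}}$ (optimal)&$n^{-1}$ (optimal)\\
$-3$&$0$&$0.7$&$n^{-0.3}e^{-\mu\sqrt{2\ln n}}$&$n^{-0.3}$\\
$-2$&$1$&$1$&$e^{-\mu\sqrt{2\ln n}}$&$1$\\
$0$&$3$&$10/7$&$1$&$1$\\
$1$&$4$&$\infty$&$1$&$1$
\end{tabular}
\end{table}

In conclusion, the same distortion of probabilities can make a crowd learn at the optimal rate or prevent it from learning at all, depending on the reference point. These results concern the behavioral risk of \cite{Nadendla,GV}, in which the four outcomes are weighted separately and the rule is chosen before the private observation is seen. Rank-dependent weighting, and crowds whose members see only some of the earlier decisions, remain to be studied.

\end{document}
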